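# An exact tail criterion for the existence of penalised likelihood estimates of Gaussian precision matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sample covariance matrix $S$ is singular, a penalised Gaussian likelihood may or may not have a maximiser. The known general conditions use little more than the rank of $S$, and they leave a wide gap. This paper gives an exact criterion for each individual $S$ and for all penalties that grow with the entries of the precision matrix, subject to mild regularity. The penalty may be unequal across entries, asymmetric, discontinuous, non-separable or infinite. The criterion either proves existence, proves non-existence, or shows that a bounded change of the penalty can produce either outcome. It is evaluated in closed form for Gaussian samples with common penalties. In general it cannot be reduced to checking straight lines, and deciding non-existence is NP-hard.

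Let $S$ be a $p\times p$ positive semidefinite (PSD) matrix with $m_0$ zero eigenvalues. We ask when the maximum over positive definite (PD) matrices in
$$\hat\Theta_{\rm Pen}=\operatorname*{argmax}_{\Theta\succ0}\ \log\det\Theta-\operatorname{tr}(S\Theta)-{\rm Pen}(\Theta)$$
is attained. For the graphical lasso this was answered by Banerjee et al. (2008) and Lauritzen and Zwiernik (2022). When the penalty only imposes the zeros of a graphical model, the objective is unbounded exactly when some non-zero PSD matrix $\Omega$ with those zeros has $S\Omega=0$ (see Bernstein et al., 2021, Lemma 3.9). These problems are convex.

The closest earlier work on non-convex penalties is Carter (2025), who studies
$${\rm Pen}(\Theta)=\sum_i{\rm pen}_D(\theta_{ii})+\sum_{i<j}{\rm pen}(\theta_{ij}).\tag{1}$$
Write $c_D$ and $c_O$ for the lower limits of ${\rm pen}_D(x)/\log x$ and ${\rm pen}(x)/\log|x|$ at infinity. Proposition 8 of that paper gives existence if $S$ has positive diagonal and
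$$c_D+c_O>m_0.\tag{2}$$
Its Proposition 9 implies non-existence for singular $S$ if the rates are limits and $pc_D+\binom p2c_O<1$. Carter points to the geometry of the null space $\mathcal N(S)$ as the key to the intermediate range. For Gaussian samples $c_D>m_0/p$ is also sufficient (Carter and Molinari, 2025; Carter, 2025, Corollary 2), and Carter (2026) gives sufficient conditions in another parameterisation. Here we identify exactly which geometry matters.

Section 1 summarises the results and Section 2 sets up the notation. The criterion is proved in Section 3, and is specialised to growth rates in Section 4 and to Gaussian samples in Section 5. Section 6 shows that it cannot be substantially simplified. Section 7 weakens the assumptions further.

## 1 Summary of results and discussion

### 1.1 General penalties

A precision matrix can diverge at several speeds at once. We describe such a divergence by a *chain* of at most $m_0$ fixed matrices with speeds $t_1\ge\dots\ge t_L$. Each chain has an explicit cost function, and a given $S$ produces only finitely many of these. Let $\Gamma$ be the smallest of their lower limits at infinity. The main result (Proposition 1) is the following trichotomy.

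- If $\Gamma=+\infty$, the estimate exists.
- If $\Gamma=-\infty$, it does not exist.
- If $\Gamma$ is finite, bounded changes to the penalty produce both outcomes.

### 1.2 Logarithmic growth rates

Suppose that entry $(i,j)$ is penalised like $c_{ij}\log|x|$. For each $S$ there are finitely many linear inequalities in the $c_{ij}$, with rational coefficients, which decide existence everywhere except on the boundary of the region they define (Corollary 1). Condition (2) follows at once.

### 1.3 Gaussian sample covariance matrices

For a Gaussian sample covariance matrix of rank $2\le r<p$ and a penalty (1), the three cases are decided with probability 1 by the lower limit of
$$p\,{\rm pen}_D(x)+q_r\,{\rm pen}(x)-m_0\log x,\qquad q_r=(r-1)m_0+\tbinom r2+1$$
(Proposition 2). With $p=1000$, $r=100$ and no diagonal penalty, (2) asks for $c_O>900$. The true threshold is $900/94051<0.01$.

### 1.4 Limits to simplification

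Even with a common logarithmic penalty, the objective can tend to $-\infty$ along every half-line and still be unbounded above (Proposition 3). With unequal penalties, chains of the maximal length $m_0$ can be needed (Proposition 4). Deciding non-existence is NP-hard (Proposition 5).

### 1.5 Generalisations

The existence result extends to diagonal penalties that are unbounded below (Proposition 6), and it covers the $L_0$ penalty. This confirms the conjectures in Sections 7.2 and 7.5 of Carter (2025).

### 1.6 Discussion

Chains are the facial reduction sequences of Borwein and Wolkowicz (1981), which appear in rigidity theory as the iterated stresses of Connelly and Gortler (2015). Quadratic inequalities between their speeds, like (5) below, were used by Pataki and Touzov (2021) to explain large solutions of semidefinite programs. The step taken here is to show that every divergent sequence is matched by a chain, entry by entry and with only a bounded loss of likelihood.

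When $\Gamma$ is finite we do not decide whether a particular penalty attains its maximum. We show instead that no condition which ignores bounded changes of the penalty can do so. Posterior propriety is not treated.

## 2 Background and notation

All square matrices are symmetric, $\|\cdot\|$ is the spectral norm and the $e_i$ are the standard basis vectors. We write $l(\Theta)=\log\det\Theta-\operatorname{tr}(S\Theta)$ and $l_{\rm Pen}=l-{\rm Pen}$.

**Penalties.** Write $A\sqsubseteq B$ if every $a_{ij}$ lies between $0$ and $b_{ij}$, endpoints included. A function ${\rm Pen}$ from symmetric matrices to $[0,\infty]$ is *admissible* if

1. it is lower semicontinuous and ${\rm Pen}(0)<\infty$;
2. ${\rm Pen}(A)\le{\rm Pen}(B)$ whenever $A\sqsubseteq B$;
3. replacing the zero diagonal entries of a matrix by ones increases ${\rm Pen}$ by at most a fixed constant.

A separable penalty $\sum_{i\le j}{\rm pen}_{ij}(\theta_{ij})$ is admissible if it is finite at $I$ and its terms are non-negative, lower semicontinuous and non-decreasing away from $0$. Here we set ${\rm pen}_{ii}=0$ on $(-\infty,0]$. This includes every penalty satisfying the standing assumptions of Carter (2025). Group penalties, and zero or sign constraints on off-diagonal entries, are also admissible. Two penalties are *equivalent* if each is at most the other plus a constant.

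Every bounded set of the form $\{\Theta\succ0:l_{\rm Pen}(\Theta)\ge-C\}$ is compact, because $\det\Theta\ge e^{-C}$ on it and $l_{\rm Pen}$ is upper semicontinuous. The estimate therefore exists as soon as one such set is non-empty and bounded.

**Chains.** A *chain* $\mathcal C$ for $S$ is a list $A_1,\dots,A_L$, $L\ge1$, with $\operatorname{tr}(SA_k)=0$ for all $k$ and with the following recursive property. Start from $W_1=\mathbb R^p$, and let $Q_k$ be the orthogonal projection onto $W_k$. We require $Q_kA_kQ_k$ to be PSD and non-zero, call its range $V_k$, and set $W_{k+1}=W_k\cap V_k^\perp$.

Put $V_{L+1}=W_{L+1}$ and let $P_k$ be the orthogonal projection onto $V_k$. Write $d_k=\dim V_k$ and $\rho_k=d_1+\dots+d_k$. A chain of length one is just a non-zero PSD matrix $A_1$ with $SA_1=0$. By definition,
$$P_aA_kP_b\ne0\quad\Longrightarrow\quad a=b=k\ \text{ or }\ \min(a,b)<k.\tag{3}$$

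Two PSD matrices whose product has zero trace have orthogonal ranges. Induction on $k$ therefore gives
$$\Sigma\succeq0,\quad\operatorname{tr}(\Sigma A_1)=\dots=\operatorname{tr}(\Sigma A_k)=0\quad\Longrightarrow\quad\operatorname{range}\Sigma\subseteq W_{k+1}.\tag{4}$$
Taking $\Sigma=S$ shows that $V_1+\dots+V_L\subseteq\mathcal N(S)$, so $L\le\rho_L\le m_0$.

Let $G_k$ be the set of positions $(i,j)$, $i\le j$, at which at least one of $A_1,\dots,A_k$ is non-zero. We call its diagonal positions *loops* and its other positions *edges*, and denote their numbers by $N_k^D$ and $N_k^O$. Taking $\Sigma=e_ie_i^\top$ in (4) shows that *vectors in $V_1+\dots+V_k$ vanish outside the loops of $G_k$*.

**Costs.** The set $T_{\mathcal C}$ of *speeds* consists of all $t=(t_1,\dots,t_L)$ such that
$$t_1\ge\dots\ge t_L\ge t_{L+1}:=1,\qquad t_k^2\le t_at_b\ \text{ whenever }P_aA_kP_b\ne0.\tag{5}$$
Here $k\le L$ and $a,b\le L+1$. This set contains $(x,1,\dots,1)$ for all $x\ge1$.

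Let $M_{\mathcal C}(t)$ be the matrix with $(i,j)$ entry $t_k\operatorname{sign}(A_k)_{ij}$, where $k$ is the first index with $(A_k)_{ij}\ne0$. The entry is $0$ if there is no such index. Define
$$g_{\mathcal C}(t)={\rm Pen}(M_{\mathcal C}(t))-\sum_{k=1}^Ld_k\log t_k,\qquad
\Gamma=\min_{\mathcal C}\ \liminf_{t\in T_{\mathcal C},\ t_1\to\infty}g_{\mathcal C}(t).$$
The pair $(T_{\mathcal C},g_{\mathcal C})$ depends only on the $d_k$, the signs of the entries of the $A_k$, and which blocks $P_aA_kP_b$ vanish. The minimum is therefore over finitely many values. If $S$ is PD there are no chains, and $\Gamma=+\infty$.

We will use the weights $w_k=R^{3^{L-k}}$ for $k\le L$ and $w_{L+1}=1$, where $R\ge1$. For $k\le L$ they satisfy
$$w_k\ge Rw_{k+1},\qquad w_aw_b\ge Rw_k^2\ \text{ if }\min(a,b)<k.\tag{6}$$

## 3 General penalties

We first show that the cost of every chain is realised by PD matrices.

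**Lemma 1.** *Let ${\rm Pen}$ be admissible and $\mathcal C$ a chain. There is a constant $C>0$ such that for every $t\in T_{\mathcal C}$ some $\Theta\succ0$ satisfies $\det\Theta\ge t_1/C$ and $l_{\rm Pen}(\Theta)\ge-g_{\mathcal C}(t)-C$. Also, $M_{\mathcal C}(t)$ has non-negative diagonal.*

*Proof.* Put $s_k=w_kt_k$, $\Omega=\sum_{k\le L}s_kA_k$ and $\Lambda=\sum_{a\le L+1}s_a^{-1/2}P_a$. The block $P_aA_kP_b$ appears in $\Lambda\Omega\Lambda$ with coefficient $s_k/\sqrt{s_as_b}$. By (3), (5) and (6), this is at most $R^{-1/2}$ for every non-zero block other than $a=b=k$. Hence, uniformly in $t$,
$$\Lambda\Omega\Lambda=\sum_{k=1}^LP_kA_kP_k+O(R^{-1/2}),\qquad\Lambda^2=P_{L+1}+O(R^{-1}).\tag{7}$$
The matrix $P_{L+1}+\sum_kP_kA_kP_k$ is PD. So for large $R$ we have $I+\Omega\succ0$ and $\det(I+\Omega)\ge c\prod_kt_k^{d_k}$, with $c>0$ independent of $t$.

If $k$ is the first index with $(A_k)_{ij}\neq0$, then $(I+\Omega)_{ij}=s_k\{(A_k)_{ij}+O(R^{-1})\}$ by (6). Fix $R$ so large that this entry also has the sign of $(A_k)_{ij}$. Since $I+\Omega\succ0$, the last claim follows. Entries outside $G_L$ agree with those of $I$.

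Now take $\Theta=\eta(I+\Omega)$. For a small $\eta>0$ independent of $t$, we have $\Theta\sqsubseteq M'$, where $M'$ is $M_{\mathcal C}(t)$ with its zero diagonal entries replaced by ones. Thus ${\rm Pen}(\Theta)\le{\rm Pen}(M_{\mathcal C}(t))+O(1)$. Since $\operatorname{tr}(S\Theta)=\eta\operatorname{tr}S$, the lemma follows. ∎

The next lemma shows that chains account for every way of diverging.

**Lemma 2.** *Let $\Theta^{(\nu)}\succ0$ satisfy $\operatorname{tr}(S\Theta^{(\nu)})\le1$ and $\|\Theta^{(\nu)}\|\to\infty$. Along a subsequence there are a fixed chain $\mathcal C$ and speeds $t^{(\nu)}\in T_{\mathcal C}$, with $t^{(\nu)}_1\to\infty$, such that*
$$M_{\mathcal C}(t^{(\nu)})\sqsubseteq\Theta^{(\nu)},\qquad\log\det(I+\Theta^{(\nu)})\le\sum_kd_k\log t_k^{(\nu)}+O(1).$$

*Proof.* We drop the index $\nu$ and pass to subsequences finitely many times.

*Subspaces.* Start with $W_1=\mathbb R^p$. Given $W_k$, with projection $Q_k$, we may assume that $\|Q_k\Theta Q_k\|$ is either bounded or tends to infinity. In the first case stop, and put $L=k-1$, $V_{L+1}=W_k$ and $\lambda_{L+1}=1$. In the second case put $\lambda_k=\|Q_k\Theta Q_k\|$. We may assume that $Q_k\Theta Q_k/\lambda_k$ converges to a non-zero PSD matrix $B_k$. Put $V_k=\operatorname{range}B_k$ and $W_{k+1}=W_k\cap V_k^\perp$.

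The dimension falls at each step, so the process stops, with $L\ge1$. For $k\le L$ we have $\lambda_k\to\infty$, and $\lambda_{k+1}/\lambda_k\to0$ because $Q_{k+1}B_kQ_{k+1}=0$. Positive definiteness gives
$$\|P_a\Theta P_b\|\le\|P_a\Theta P_a\|^{1/2}\|P_b\Theta P_b\|^{1/2}=O\big(\sqrt{\lambda_a\lambda_b}\big).\tag{8}$$
Hadamard's inequality, in an orthonormal basis adapted to the $V_k$, then gives
$$\log\det(I+\Theta)\le\sum_{k\le L}d_k\log\lambda_k+O(1).\tag{9}$$

*Matrices.* We may assume that each $\theta_{ij}$ has constant sign, and that all ratios $|\theta_{ij}|/\lambda_k$ and $\lambda_a\lambda_b/\lambda_k^2$ converge in $[0,\infty]$. Fix $k\le L$. Let $K_k$ be the polyhedral cone of matrices whose $(i,j)$ entry is zero if $\theta_{ij}/\lambda_k\to0$, and otherwise is zero or has the sign of $\theta_{ij}$. The distance from $\Theta/\lambda_k$ to $K_k$ tends to zero.

Let $J_k=\{(a,b):\lambda_a\lambda_b/\lambda_k^2\to0\}$, and consider the linear map
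$$\Phi_k(A)=\big(\operatorname{tr}(SA),\ Q_kAQ_k,\ (P_aAP_b)_{(a,b)\in J_k}\big).$$
By (8), $\Phi_k(\Theta/\lambda_k)\to(0,B_k,0)$. A linear image of a polyhedral cone is closed. So although $\Theta/\lambda_k$ may be unbounded, there is an $A_k\in K_k$ with $\Phi_k(A_k)=(0,B_k,0)$.

These matrices form a chain with subspaces $V_k$. By construction there is a constant $R\ge1$ such that, for all large $\nu$,
$$\lambda_k^2\le R\lambda_a\lambda_b\ \text{ if }P_aA_kP_b\ne0,\qquad\lambda_k\le R|\theta_{ij}|\ \text{ if }(A_k)_{ij}\ne0.\tag{10}$$

*Speeds.* Use this $R$ in the weights. Put $\eta=1/(Rw_1)$ and $t_k=\eta w_k\lambda_k$ for $k\le L$. Eventually $t_1\ge\dots\ge t_L\ge1$. Suppose that $P_aA_kP_b\neq0$ and $(a,b)\ne(k,k)$. Then (3), (6) and (10) give
$$t_k^2\le(\eta w_a\lambda_a)(\eta w_b\lambda_b)\le t_at_b,$$
where the last step uses $\eta\le1=t_{L+1}$. Hence $t\in T_{\mathcal C}$.

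If $(A_k)_{ij}\ne0$, then it has the sign of $\theta_{ij}$, and $t_k\le\lambda_k/R\le|\theta_{ij}|$. So $M_{\mathcal C}(t)\sqsubseteq\Theta$. The determinant bound follows from (9). ∎

Together the two lemmas give the main result.

**Proposition 1.** *Let $S$ be any PSD matrix and ${\rm Pen}$ any admissible penalty.*

*(i) $\Gamma=+\infty$ if and only if $l_{\rm Pen}(\Theta)\to-\infty$ as $\|\Theta\|\to\infty$. In this case $\hat\Theta_{\rm Pen}$ exists.*

*(ii) $\Gamma=-\infty$ if and only if $l_{\rm Pen}$ is unbounded above. In this case $\hat\Theta_{\rm Pen}$ does not exist.*

*(iii) If $\Gamma$ is finite, there are two admissible penalties equivalent to ${\rm Pen}$, not necessarily separable, such that the estimate exists for one and not for the other.*

*Thus the estimate exists for every admissible penalty equivalent to ${\rm Pen}$ if and only if $\Gamma=+\infty$, and for none of them if and only if $\Gamma=-\infty$.*

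*Proof.* By Lemma 1, if $\Gamma<\infty$ then $l_{\rm Pen}$ is bounded below along some sequence with $\|\Theta\|\to\infty$. If $\Gamma=-\infty$, the same lemma shows that $l_{\rm Pen}$ is unbounded above.

For the converses we work with the larger function
$$l^+(\Theta)=\log\det(I+\Theta)-\operatorname{tr}(S\Theta)-{\rm Pen}(\Theta).$$
Take a sequence with $\|\Theta\|\to\infty$ on which $l^+$ is bounded below, and put $\tau=\max\{1,\operatorname{tr}(S\Theta)\}$. Then $\tau=O(\log\|\Theta\|)$, so Lemma 2 applies to $\Theta/\tau$. Along a subsequence we have $M_{\mathcal C}(t)\sqsubseteq\Theta/\tau\sqsubseteq\Theta$, and
$$l^+(\Theta)\le(p\log\tau-\tau+1)+\log\det(I+\Theta/\tau)-{\rm Pen}(M_{\mathcal C}(t))\le-g_{\mathcal C}(t)+O(1).\tag{11}$$
Hence $\Gamma<\infty$. If $l_{\rm Pen}\to\infty$ along a sequence, then necessarily $\|\Theta\|\to\infty$, and (11) gives $\Gamma=-\infty$. This proves the equivalences in (i) and (ii). Existence in (i) follows from the compactness noted in Section 2, since $l_{\rm Pen}(I)$ is finite.

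Now let $\Gamma$ be finite. By (i) and (ii), both $\bar l=\sup l_{\rm Pen}$ and $l_\infty=\limsup_{\|\Theta\|\to\infty}l_{\rm Pen}(\Theta)$ are finite. Add to the penalty a constant larger than $\bar l-l_{\rm Pen}(I)$ on the open set $\{\max_{ij}|\theta_{ij}|>1\}$. The result is admissible, and the set on which its objective is at least $l_{\rm Pen}(I)$ is non-empty and bounded. So its estimate exists.

For the other penalty, take ${\rm Pen}'=\max\{{\rm Pen},F\}$, where
$$F(A)=\sup\left\{l(\Theta)-l_\infty+\frac1{1+\|\Theta\|}:\ \Theta\succ0,\ \Theta\sqsubseteq A\right\}$$
and $\sup\emptyset=-\infty$. The function $F$ is monotone for $\sqsubseteq$, and $F\le{\rm Pen}+\bar l-l_\infty+1$. It is lower semicontinuous, because $\Theta\sqsubseteq A$ and $0<\epsilon<1$ imply $(1-\epsilon)\Theta\sqsubseteq A'$ for all $A'$ near $A$. So ${\rm Pen}'$ is admissible and equivalent to ${\rm Pen}$. By construction $l_{{\rm Pen}'}<l_\infty$ everywhere. It remains to show that its supremum is $l_\infty$.

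Choose $\Theta^{(\nu)}$ with $\|\Theta^{(\nu)}\|\to\infty$ and $l_{\rm Pen}(\Theta^{(\nu)})\to l_\infty$. Since $\Gamma>-\infty$, along the subsequence used in (11) we have
$${\rm Pen}(\Theta^{(\nu)})\ge g_{\mathcal C}(t)+\sum_kd_k\log t_k\to\infty.$$
Given $\epsilon>0$, choose $R$ so that $l_{\rm Pen}(\Theta)+(1+\|\Theta\|)^{-1}\le l_\infty+\epsilon$ whenever $\|\Theta\|>R$. Such matrices contribute at most ${\rm Pen}(\Theta^{(\nu)})+\epsilon$ to the supremum defining $F(\Theta^{(\nu)})$. The others contribute at most the constant $p\log R-l_\infty+1$. Therefore ${\rm Pen}'(\Theta^{(\nu)})-{\rm Pen}(\Theta^{(\nu)})\to0$, as required. ∎

## 4 Logarithmic growth rates

For separable penalties with logarithmic tails the criterion becomes linear. Let $\mathcal B_{\mathcal C}$ be the polytope of exponents
$$1=\beta_1\ge\dots\ge\beta_L\ge\beta_{L+1}=0,\qquad2\beta_k\le\beta_a+\beta_b\ \text{ whenever }P_aA_kP_b\ne0.$$
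For finite rates $c_{ij}\ge0$, write $c(G)=\sum_{(i,j)\in G}c_{ij}$ and
$$\kappa_S(c)=\min_{\mathcal C}\ \min_{\beta\in\mathcal B_{\mathcal C}}\ \sum_{k=1}^L(\beta_k-\beta_{k+1})\{c(G_k)-\rho_k\}.\tag{12}$$
Limits below are taken as $|x|\to\infty$, with $x>0$ for diagonal entries.

**Corollary 1.** *Let ${\rm Pen}$ be separable and satisfy the conditions of Section 2.*

*(i) If $\liminf{\rm pen}_{ij}(x)/\log|x|\ge c_{ij}$ for all $i\le j$ and $\kappa_S(c)>0$, then $\Gamma=+\infty$ and the estimate exists.*

*(ii) If $\limsup{\rm pen}_{ij}(x)/\log|x|\le c_{ij}$ for all $i\le j$ and $\kappa_S(c)<0$, then $\Gamma=-\infty$ and the estimate does not exist.*

*(iii) If ${\rm pen}_{ij}(x)=c_{ij}\log(1+|x|)$ and $\kappa_S(c)=0$, then $\Gamma$ is finite.*

*The condition $\kappa_S(c)>0$ is a finite system of strict linear inequalities in $c$ with rational coefficients.*

*Proof.* The speeds with $t_1>1$ are exactly those of the form $t_k=t_1^{\beta_k}$ with $\beta\in\mathcal B_{\mathcal C}$. For the penalty in (iii), with $G_0=\emptyset$,
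$$g_{\mathcal C}(t)=\log t_1\sum_k\beta_k\{c(G_k\setminus G_{k-1})-d_k\}+O(1).$$
Summation by parts turns this sum into the one in (12). So for this penalty $\Gamma$ is $+\infty$, finite or $-\infty$ according as $\kappa_S(c)$ is positive, zero or negative.

In (i), for every $\epsilon>0$ we have ${\rm pen}_{ij}(x)\ge(c_{ij}-\epsilon)\log|x|-C_\epsilon$ on $|x|\ge1$. Hence $g_{\mathcal C}(t)\ge\{\kappa_S(c)-p^2\epsilon\}\log t_1-O(1)$. Part (ii) follows from the reverse bound, applied to a minimising chain and exponent. Finally, the minimum in (12) may be restricted to the vertices of finitely many rational polytopes. ∎

If $S$ has positive diagonal, then $A_1$ cannot be diagonal, so every $G_k$ has at least one edge and two loops. For common rates this gives $\kappa_S\ge2c_D+c_O-m_0$. Even this crude bound contains (2).

## 5 Gaussian sample covariance matrices

A Gaussian sample covariance matrix can be written as $S=XX^\top$, where $X\in\mathbb R^{p\times r}$ has a density. For a sample of size $n$, we have $r=n$ if the mean is known and $r=n-1$ otherwise. We take $2\le r<p$, so that $m_0=p-r$.

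The next lemma borrows three ideas from rigidity theory. Property (c) in its proof is due to Connelly (2005). The dimension count is in the spirit of Gortler et al. (2010). The final construction is a repeatedly coned cycle; see Kelly and Micheletti (2014) for frameworks with the minimum number of edges in two and three dimensions.

**Lemma 3.** *With probability 1, every chain satisfies*
$$N_k^D\ge\rho_k+r,\qquad N_k^O\ge(r-1)\rho_k+\tbinom r2+1,$$
*and some chain of length one has $\rho_1=m_0$, $N_1^D=p$ and $N_1^O=q_r$.*

*Proof.* Let $x_1,\dots,x_p$ be the rows of $X$. Outside a null set the following hold.

(a) Any $r$ rows are independent, and $x_i=x_{i1}(1,z_i)$ with $x_{i1}\neq0$ and $z_i\in\mathbb R^{r-1}$.

(b) For every edge set $E$, let $f_E(Y)$ list the $p$ diagonal entries of $YY^\top$ and its entries in $E$. The rank of the derivative of $f_E$ takes its largest value at $X$.

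(c) For every non-empty graph on a subset of $\{1,\dots,p\}$ with minimum degree at least $r-1$, no non-zero quadratic form vanishes on all its edge vectors $z_i-z_j$.

Only (c) needs an argument. It asks for a minor to be non-zero, so it suffices to find one good configuration for each graph. We use induction on $r$, the case $r=2$ being clear. Delete one vertex and place the rest generically in a hyperplane through the origin. By induction the form vanishes on that hyperplane, so it is the product of the hyperplane's equation and a linear form. Place the deleted vertex off the hyperplane. Its edges supply $r-1$ independent vectors on which the linear form vanishes, so that form is zero.

*Loops.* The space $V_1+\dots+V_k$ consists of linear dependencies among the rows indexed by the loops of $G_k$. By (a), $\rho_k\le N_k^D-r$.

*Edges.* Let $E$ be the edge set of $G_k$, and put $f=f_E$ and $s=p-\rho_k$. Let $\mathcal W$ be the space of $p\times r$ matrices with columns in $W_{k+1}$, which has dimension $rs$. If $f(Y)=f(X)$, then $\operatorname{tr}(YY^\top A_j)=0$ for $j\le k$, so $Y\in\mathcal W$ by (4). By (b) and the constant rank theorem, $\ker df_X$ is the tangent space to this fibre. Hence $\ker df_X\subseteq\mathcal W$.

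For $u\in W_{k+1}$ and a symmetric $(r-1)\times(r-1)$ matrix $B$, let $Y\in\mathcal W$ have rows $y_i=(u_i,x_{i1}Bz_i)$. The coordinates of $df_X(Y)$ are $x_i\cdot y_j+x_j\cdot y_i$. Suppose they all vanish. The diagonal ones give $u_i=-x_{i1}z_i^\top Bz_i$, and the others then give
$$(z_i-z_j)^\top B(z_i-z_j)=0\quad\text{for }(i,j)\in E.$$
Since $A_1X=0$, each non-zero row of $A_1$ has at least $r+1$ non-zero entries, by (a). So $E$ contains a graph of minimum degree at least $r$. Property (c) gives $B=0$, and then $u=0$.

It follows that $\dim\ker df_X\le rs-s-\binom r2$, and so
$$\operatorname{rank}df_X\ge p+(r-1)\rho_k+\tbinom r2.$$
On the other hand, $\operatorname{tr}\{A_1(XY^\top+YX^\top)\}=0$ for every $Y$, so $df_X$ is not onto. Its rank is therefore at most $p+N_k^O-1$, which gives the bound.

*Construction.* Call $r-2$ of the indices hubs, and label the others $1,\dots,N$, where $N=m_0+2$. By (a) we can complete the hub rows to a basis with vectors $\xi_1,\xi_2$ such that, after relabelling,
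$$x_i=\sum_{h\text{ hub}}\gamma_{ih}x_h+\sigma_i(\xi_1+\zeta_i\xi_2),\qquad\sigma_i\ne0,\quad\zeta_1<\dots<\zeta_N.$$
For $y\in\mathbb R^p$ put $\phi_i=(y_i-\sum_h\gamma_{ih}y_h)/\sigma_i$, and define $A_1$ by
$$y^\top A_1y=\sum_{i=1}^{N-1}\frac{(\phi_{i+1}-\phi_i)^2}{\zeta_{i+1}-\zeta_i}-\frac{(\phi_N-\phi_1)^2}{\zeta_N-\zeta_1}.$$
By the Cauchy–Schwarz inequality this is non-negative, and it vanishes exactly when $\phi_i$ is an affine function of $\zeta_i$. Thus $A_1$ is PSD of rank $N-2=m_0$, and $A_1X=0$. Each of its edges meets a hub or lies on the cycle $1,\dots,N$. There are at most $\binom{r-2}2+(r-2)N+N=q_r$ of them, and the lower bounds force equality. ∎

**Proposition 2.** *With probability 1 the following holds simultaneously for all penalties (1) that satisfy the conditions of Section 2 and have ${\rm pen}$ even. Let*
$$h(x)=p\,{\rm pen}_D(x)+q_r\,{\rm pen}(x)-m_0\log x.$$
*Then $\Gamma$ is $+\infty$, finite or $-\infty$ according as $\liminf_{x\to\infty}h(x)$ is.*

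*Proof.* We may assume ${\rm pen}(0)=0$. The chain constructed in Lemma 3 has $g_{\mathcal C}=h$, so $\Gamma\le\liminf h$.

For any chain, Lemma 3 and $\rho_k\le m_0$ give $N_k^D\ge p\rho_k/m_0$ and $N_k^O\ge q_r\rho_k/m_0$. The sequences ${\rm pen}_D(t_k)$ and ${\rm pen}(t_k)$ are non-negative and non-increasing in $k$. Summation by parts therefore gives
$$g_{\mathcal C}(t)\ge\frac1{m_0}\sum_kd_kh(t_k).$$
If $\liminf h>-\infty$, then $h$ is bounded below on $[1,\infty)$, so $\Gamma>-\infty$. If moreover $h\to\infty$, the term $k=1$ forces $\Gamma=+\infty$. ∎

When the rates are limits, the threshold is thus $pc_D+q_rc_O=m_0$. For $c_O=0$ this shows that the bound $m_0/p$ is sharp, in line with the experiments of Carter and Molinari (2025). The bound on loops also holds for $r<2$, so $c_D>m_0/p$ gives $\Gamma=+\infty$ with probability 1 at every rank.

## 6 Limits to simplification

In Section 5 a single half-line $I+xA_1$ decided the outcome. For general $S$ this fails, even for the *log-sum* penalty, which is (1) with ${\rm pen}_D(x)=c_D\log(1+x)$ and ${\rm pen}(x)=c_O\log(1+|x|)$. The example is modelled on the ladder frameworks of Connelly and Gortler (2015).

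**Proposition 3.** *There is a $12\times12$ PSD matrix $S$ with positive diagonal for which the log-sum penalty with $c_D=2/7$ and $c_O=1/20$ has the following property. The objective tends to $-\infty$ along every half-line in the PD cone, but it is unbounded above.*

*Proof.* Split the coordinates into four triples, and put $u=(1,-2,1)^\top$ and $v=(-1,0,1)^\top$. Let $u_a\in\mathbb R^{12}$ equal $u$ on triple $a$ and zero elsewhere, and let $\bar v$ equal $v$ on every triple. Take $\mathcal N(S)$ to be the column space of $Z=(u_1,u_2,u_3,u_4,\bar v)$. It contains no $e_i$, so $S$ has positive diagonal.

Let $A_1=\sum_au_au_a^\top$, and let all sixteen $3\times3$ blocks of $A_2$ equal $\operatorname{diag}(1,-2,1)$. A vector in $W_2$ has triples $\alpha_a(1,1,1)^\top+\gamma_av$, and on it the quadratic form of $A_2$ equals $2(\sum_a\gamma_a)^2$. This vanishes on the range of $S$, so $(A_1,A_2)$ is a chain with $d_1=4$ and $d_2=1$. The set $G_1$ has 12 loops and 12 edges, and $G_2$ adds 18 edges. The exponents $(1,\frac12)$ are allowed by (3), so
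$$\kappa_S\le(12c_D+12c_O-4)+\tfrac12(18c_O-1)=-\tfrac3{140}.$$
Hence the objective is unbounded above.

A half-line in the PD cone has the form $\Theta_0+x\Omega$ with $\Omega$ PSD and non-zero. If $S\Omega\ne0$, the trace term sends the objective to $-\infty$. Otherwise $\Omega=Z\Psi Z^\top$ with $\Psi$ PSD of some rank $k\le5$. The objective is then $\{k-c(G)\}\log x+O(1)$, where $G$ is the support of $\Omega$. We show that $c(G)>k$.

If $\psi_{55}=0$, at least $k$ diagonal blocks of $\Omega$ are positive multiples of $uu^\top$. Then $c(G)\ge3k(c_D+c_O)=141k/140$.

If $\psi_{55}>0$, every block of $\Omega$ is non-zero and has zero row and column sums. Each of the six blocks above the diagonal therefore has at least four edges, and each diagonal block has at least two loops and one edge. The Schur complement of $\psi_{55}$ has rank $k-1$, so at least $k-1$ of its diagonal entries are positive. The corresponding diagonal blocks of $\Omega$ have rank two, and hence three loops and at least two edges. Thus
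$$c(G)\ge(7+k)c_D+(27+k)c_O=\frac{469+47k}{140}>k.\qquad∎$$

With unequal penalties, no bound on the length of chains below $m_0$ is possible.

**Proposition 4.** *For every $m\ge2$ there are a PSD matrix $S$ with $p=2m+1$ and $m_0=m$, and a separable admissible penalty, such that $\Gamma=-\infty$ although $g_{\mathcal C}\to\infty$ for every chain of length less than $m$.*

*Proof.* Let $\mathcal N(S)$ be spanned by $u_k=e_{2k-1}+e_{2k}+e_{2k+1}$, $1\le k\le m$. Use an infinite penalty to forbid non-zero entries at
$$(2i,2j)\ \text{ for }j\ge i+2,\qquad(2j-2,2j+1)\text{ and }(2j-1,2j)\ \text{ for }2\le j\le m.$$
Otherwise let ${\rm Pen}(\Theta)=c\log(1+|\theta_{11}|)$. Call a chain *allowed* if its matrices vanish at the forbidden positions. All other chains have $g_{\mathcal C}=\infty$. One allowed chain is
$$A_1^*=u_1u_1^\top,\qquad A_k^*=u_ku_k^\top-u_{k-1}e_{2k}^\top-e_{2k}u_{k-1}^\top\quad(2\le k\le m).$$

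We claim that every allowed chain has $W_k=\{u_1,\dots,u_{k-1}\}^\perp$. Suppose this holds for some $k\le L$. Since $V_k\subseteq\mathcal N(S)$, we can write $Q_kA_kQ_k=\sum_{i,j\ge k}\psi_{ij}Q_ku_iu_j^\top Q_k$. Since $e_i\in W_k$ for $i\ge2k$, the matrices $A_k$ and $\sum_{i,j\ge k}\psi_{ij}u_iu_j^\top$ agree wherever both indices are at least $2k$. The three families of forbidden positions give in turn $\psi_{ij}=0$ for $j\ge i+2$, then $\psi_{j-1,j}=0$ for $j>k$, and then $\psi_{jj}=0$ for $j>k$. Only $\psi_{kk}$ remains, which proves the claim for $k+1$.

So an allowed chain has all $d_k=1$ and $g_{\mathcal C}(t)=(c-\sum_k\beta_k)\log t_1+O(1)$. Let $\sigma$ be the maximum of $\sum_k\beta_k$ over allowed chains of length less than $m$ and their exponents. Take a maximiser and delete any final matrices with exponent zero, leaving length $L$. Append $A^*_{L+1}$ with exponent $\beta_L/2>0$. The old constraints still hold, because we have only raised the exponent on part of the old $V_{L+1}$. The new constraints hold by (3). Any $c\in(\sigma,\sigma+\beta_L/2)$ now has the required property. ∎

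Finally, no exact criterion can be evaluated in polynomial time unless ${\rm P}={\rm NP}$. We use the NP-completeness of deciding whether a graph has a cut with at least $K$ edges (Garey et al., 1976). The count of loops below is the standard subspace bound for vectors in radial isotropic position (compare Forster, 2002).

**Proposition 5.** *Given a rational PSD matrix $S$ with positive diagonal and rational $c_D,c_O>0$, it is NP-hard to decide whether the log-sum estimate fails to exist.*

*Proof.* Let $H$ be a graph with $m\ge2$ vertices, edge set $E$ and maximum cut size $\mu$, and let $1\le K\le|E|$. We may assume that $H$ is connected, since joining two components by an edge increases $\mu$ by one.

Put $q=40m^3$ and form a matrix $Z$ with the following rows $z_i\in\mathbb R^m$.

- For each edge $ab$, take 8 copies of $e_a+e_b$, 5 copies of $e_a-2e_b$ and 5 copies of $2e_a-e_b$.
- For each vertex $a$, take $q-9\deg(a)$ copies of $e_a$.

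There are $p=qm$ rows, and $\sum_iz_iz_i^\top/\|z_i\|^2=qI$. Let $S=I-Z(Z^\top Z)^{-1}Z^\top$, so that $\mathcal N(S)$ is the column space of $Z$. Every row is repeated, so this space contains no standard basis vector and $S$ has positive diagonal.

*Edges.* Let $N_0$ be the number of pairs of rows with intersecting supports. We claim that the least number of edges of $Z\Psi Z^\top$ over $\Psi\succ0$ is $N_*=N_0-40\mu$.

Compared with a diagonal $\Psi$, a non-zero off-diagonal entry creates at least $q^2/4=10m^3q$ extra edges between vertex rows. Fewer than $9m^3q$ pairs involve an edge row, so every minimiser is diagonal.

For diagonal $\Psi$, a pair with intersecting supports has $z_i^\top\Psi z_j=0$ only if both rows belong to one edge $ab$ with $\psi_{aa}/\psi_{bb}\in\{2,\frac12\}$. Each such edge gives exactly 40 such pairs. These edges all cross the cut defined by the parity of $\lfloor\log_2\psi_{aa}\rfloor$, and every cut is realised with values $\psi_{aa}\in\{1,2\}$. This proves the claim.

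*Loops.* For any chain, $V_1+\dots+V_k=ZU$ for a subspace $U\subseteq\mathbb R^m$ of dimension $\rho_k$. Let $P_U$ be the projection onto $U$. Every $i$ with $P_Uz_i\neq0$ is a loop of $G_k$, so
$$N_k^D\ge\sum_i\|P_Uz_i\|^2/\|z_i\|^2=q\rho_k.$$
Equality requires each $z_i$ to lie in $U$ or in $U^\perp$. Non-orthogonal rows then lie in the same one of these, and connectedness of $H$ forces $U=\mathbb R^m$. Hence $N_k^D\ge q\rho_k+1$ if $\rho_k<m$, and $N_k^D=p$ if $\rho_k=m$.

*Rates.* Put $h=N_0-40K+\frac12$, so that $0<h<p^2$, and set
$$c_O=\frac1{4qp^2},\qquad c_D=\frac1q-\frac{c_Oh}p>0.$$
The bounds on loops give
$$c(G_k)-\rho_k\ge\frac3{4q}\ \text{ if }\rho_k<m,\qquad c(G_k)-\rho_k=c_O(N_k^O-h)\ge-\frac1{4q}\ \text{ if }\rho_k=m.\tag{13}$$
If $\mu\ge K$, then $N_*<h$. A chain of length one then gives $\kappa_S<0$, and the estimate does not exist.

Suppose that $\mu<K$, so that $N_*>h$. Take any chain and any $\beta\in\mathcal B_{\mathcal C}$. If $\rho_L<m$ or $\beta_L\le\frac12$, the sum in (12) is positive by (13). Otherwise $2\beta_k>\beta_a+\beta_{L+1}$ for all $k\le L$ and all $a$, so $A_kP_{L+1}=0$. By (7) with $t=(1,\dots,1)$, the matrix $\sum_kw_kA_k$ is then PSD with range $\mathcal N(S)$ when $R$ is large. Its support lies in $G_L$, so $N_L^O\ge N_*>h$, and the sum is again positive. Thus $\kappa_S>0$ and the estimate exists.

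The construction takes polynomial time, which completes the reduction. ∎

## 7 Generalisations

### 7.1 Unbounded below penalties

**Proposition 6.** *Let ${\rm Pen}$ be admissible with $\Gamma=+\infty$. Let $f_1,\dots,f_p$ be continuous on $(0,\infty)$ and zero on $[1,\infty)$, with $f_i(x)-\log x\to\infty$ as $x\to0$. Then the estimate exists for the penalty ${\rm Pen}(\Theta)+\sum_if_i(\theta_{ii})$.*

*Proof.* Let $J=\{i:\theta_{ii}<1\}$. Every principal minor of $\Theta$ is at most $\det(I+\Theta)$, so Fischer's inequality gives $\det\Theta\le\det(I+\Theta)\prod_{i\in J}\theta_{ii}$. The objective is therefore at most
$$l^+(\Theta)+\sum_{i\in J}\{\log\theta_{ii}-f_i(\theta_{ii})\}.$$
By (11), $l^+\to-\infty$ as $\|\Theta\|\to\infty$, and so $l^+$ is bounded above. Each term of the sum is bounded above and tends to $-\infty$ as $\theta_{ii}\to0$. On any upper level set of the objective, $\Theta$ is therefore bounded and its diagonal stays away from zero. The $f_i$ are bounded there, so the set is compact as in Section 2. ∎

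Up to a constant, a continuous non-decreasing ${\rm pen}_D$ with ${\rm pen}_D(x)-\log x\to\infty$ at zero is the sum of an admissible diagonal penalty and such an $f_i$. Hence both (2) and the Gaussian condition $c_D>m_0/p$ remain sufficient for these penalties, as Carter (2025, Section 7.2) conjectured.

### 7.2 Non-monotone and non-continuous penalties

Existence passes from an admissible penalty with $\Gamma=+\infty$ to any larger lower semicontinuous penalty that is finite at some PD matrix, since the upper level sets can only shrink. The larger penalty need not be monotone.

The $L_0$ penalty on the off-diagonal entries is admissible. Suppose it is combined with an admissible diagonal penalty such that ${\rm pen}_D(x)-\log x\to\infty$ as $x\to\infty$. Every chain has $N_k^D\ge\rho_k$, so summation by parts gives
$$g_{\mathcal C}(t)\ge\sum_kd_k\{{\rm pen}_D(t_k)-\log t_k\}\to\infty.$$
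The estimate therefore exists for every PSD $S$, as conjectured in Carter (2025, Section 7.5).

## References

Banerjee, O., El Ghaoui, L. and d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *J. Mach. Learn. Res.* 9, 485–516.

Bernstein, D. I., Dewar, S., Gortler, S. J., Nixon, A., Sitharam, M. and Theran, L. (2021). Maximum likelihood thresholds via graph rigidity. arXiv:2108.02185.

Borwein, J. M. and Wolkowicz, H. (1981). Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83, 495–530.

Carter, J. S. (2025). Existence of penalised likelihood estimates and posterior propriety of separable prior distributions for Gaussian precision matrices. arXiv:2505.20005.

Carter, J. S. (2026). Parameterising Gaussian graphical models. arXiv:2609.00288.

Carter, J. S. and Molinari, C. (2025). Existence and optimisation of the partial correlation graphical lasso. arXiv:2510.25712.

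Connelly, R. (2005). Generic global rigidity. *Discrete Comput. Geom.* 33, 549–563.

Connelly, R. and Gortler, S. J. (2015). Iterative universal rigidity. *Discrete Comput. Geom.* 53, 847–877.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 612–625.

Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 237–267.

Gortler, S. J., Healy, A. D. and Thurston, D. P. (2010). Characterizing generic global rigidity. *Amer. J. Math.* 132, 897–939.

Kelly, S. D. and Micheletti, A. (2014). A class of minimal generically universally rigid frameworks. arXiv:1412.3436.

Lauritzen, S. and Zwiernik, P. (2022). Locally associated graphical models and mixed convex exponential families. *Ann. Statist.* 50, 3009–3038.

Pataki, G. and Touzov, A. (2021). How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041.
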